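# A Gaussian oracle for the ordered-weighted LASSO: Exact error and sharp constants with correlated, non-Gaussian data

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C13, C52, C55

**Keywords:** Ordered-weighted LASSO; Oracle inequality; Gaussian approximation; Correlated regressors

**Abstract.** The oracle inequality of Sun (2025) bounds the error of the ordered-weighted LASSO (OWL) for i.i.d. sub-Gaussian data. We determine the error itself. Up to a small remainder, the prediction error has the same distribution as in a Gaussian problem defined by the second moments of the data. Observations may be heterogeneous and locally dependent, the noise needs four moments, and the regressors need only sub-Gaussian coordinates. We require a compatibility condition, a tuning condition, and a sparsity $S$ smaller than the sample size $N$ by a large power of $\log(NK)$, where $K$ is the number of regressors. We also prove an explicit oracle inequality. For homoskedastic designs with few common factors and equal idiosyncratic variances, suitably tuned OWL has prediction error at most an arbitrarily small fraction above $2\sigma^2S\log(K/S)/N$ as $K/S\to\infty$, even when correlations tend slowly to one.

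## 1. Introduction

Shrinkage estimators such as the LASSO (Tibshirani, 1996) are routinely applied to economic data with many strongly correlated regressors. The OWL estimator, also called SLOPE, is designed to cope with such data by penalizing larger coefficients more heavily (Bondell and Reich, 2008; Bogdan et al., 2015; Figueiredo and Nowak, 2016). Sun (2025) proves an oracle inequality for OWL with linearly decreasing weights and i.i.d. sub-Gaussian observations. That bound has order $S\log K/N$, involves an unspecified large tuning constant, and grows with the $\ell_1$ norm of the true coefficients. Sun leaves the removal of the i.i.d. assumption open.

Sharper results exist under other assumptions. Bellec et al. (2018) obtain the minimax order $S\log(K/S)/N$ under a restricted eigenvalue condition and independent sub-Gaussian noise, with constants well above the optimal ones; see also Feng and Zhang (2019). Su and Candès (2016) obtain the optimal constant 2 for Gaussian noise and orthogonal or i.i.d. Gaussian designs. For the LASSO, Bellec (2018) gives sharp constants and Lecué and Shang (2026) give instance-dependent rates. The exact error of OWL is known for fixed $K$ (Hejný et al., 2025), and for i.i.d. Gaussian designs with $K$ proportional to $N$ (Bu et al., 2021; Hu and Lu, 2022). The universality results of Han and Shen (2023) concern designs with independent entries. Closest to our approach, Bellec and Kuchibhotla (2019) replace the sample Gram matrix of a penalized estimator by its expectation, but keep the original score.

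This paper replaces the score by a Gaussian vector as well, although $K$ may be far larger than $N$. Theorem 2.1 shows that this preserves the distribution of the prediction error of OWL, so the resulting description of the error is two-sided and holds for each coefficient vector separately. Theorem 2.2 gives an explicit inequality, with a tuning threshold that decreases when the regressors share common factors. Corollary 3.1 extends the constant of Su and Candès to non-Gaussian, correlated designs. To our knowledge these results are new even for independent observations.

The price is a growth condition with a large exponent, which we have not optimized. For i.i.d. data and a compatibility constant bounded away from zero, it reads $S\log^{240}(NK)=o(N)$. If $K$ is polynomial in $N$, this is asymptotically weaker than Sun's condition $S^2\log K=o(N)$. It excludes nearly exponential $K$, and it is stronger than the condition $S\log K=o(N)$ of Su and Candès.

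Section 2 describes the estimator and states the theorems. Section 3 applies them to regressors with a factor structure, and Section 4 concludes. Assumptions and proofs are in the appendices.

## 2. Method

### 2.1. Baseline model

Let $y=Xb^0+\epsilon$, where $X$ is an $N\times K$ matrix with rows $x_i'$. For deterministic weights $\omega_1\ge\dots\ge\omega_K\ge0$, the OWL estimator is any

$$\hat b\in\arg\min_b\ \frac1N\|y-Xb\|_2^2+\frac1N\sum_{j=1}^K\omega_j|b|_{[j]},\tag{1}$$

where $|b|_{[1]}\ge\dots\ge|b|_{[K]}$ are the ordered magnitudes. Sun (2025) considers the linear weights

$$\omega_j=\lambda_1+\lambda_2(K-j),\qquad\lambda_1,\lambda_2\ge0.\tag{2}$$

It is convenient to rescale by $\sqrt N$. Put

$$a_j=\frac{\omega_j}{2\sqrt N},\qquad\Omega(v)=\sum_ja_j|v|_{[j]},\qquad P(v)=\Omega(\sqrt Nb^0+v)-\Omega(\sqrt Nb^0).$$

With $\hat\Sigma=X'X/N$ and the score $Z=X'\epsilon/\sqrt N$, the scaled error $\hat v=\sqrt N(\hat b-b^0)$ maximizes

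$$Z'v-P(v)-\tfrac12v'\hat\Sigma v.\tag{3}$$

Let $\Sigma=\mathrm E\hat\Sigma$, $\Gamma=\mathrm{Var}(Z)$ and $G\sim\mathcal N(0,\Gamma)$. The error of the *Gaussian oracle* is any maximizer $v^G$ of

$$G'v-P(v)-\tfrac12v'\Sigma v.\tag{4}$$

### 2.2. Statistical properties

Fix a set $s_0$ of $S$ indices, typically the support of $b^0$, and define

$$\Omega_0(v)=\sum_{j=1}^Sa_j|v_{s_0}|_{[j]},\qquad\Omega_1(v)=\sum_{j=1}^{K-S}a_{S+j}|v_{s_0^c}|_{[j]},\qquad\bar a=\frac1{K-S}\sum_{j>S}a_j.$$

Write $\|v\|_\Sigma^2=v'\Sigma v$. The approximation error $\Delta=\Omega(\sqrt Nb^0_{s_0^c})$ vanishes under exact sparsity.

Appendix B states three assumptions. Assumption 1 concerns moments and dependence. Assumption 2 introduces a sequence $L\ge\log(NK)$ with $SL^{240}=o(N)$. Assumption 3 is the compatibility condition $\Omega_0(v)-\tau\Omega_1(v)\le B\|v\|_\Sigma$.

**Theorem 2.1** (*Oracle inequality and exact error*). *Suppose that Assumptions 1–3 hold, $a_1\le L$ and $\bar a\ge1/L$. Suppose also that, for some $\eta\in[1/L,1-\tau]$ and $R\in[0,L\sqrt S]$,*

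$$\mathbb P\big(G'v\le(1-\tau-\eta)\Omega_1(v)+R\|v\|_\Sigma\ \text{ for all }v\big)\to1.\tag{5}$$

*Then the following hold as $N\to\infty$, with $C$ depending only on the constants in Assumption 1.*

*(a) With probability tending to one, $|\hat v'(\hat\Sigma-\Sigma)\hat v|\le CS/L$ and*

$$\hat v'\hat\Sigma\hat v+2\eta\,\Omega_1(\hat v)\le(B+R)^2+4\Delta+CS/L.\tag{6}$$

*(b) For every deterministic matrix $Q$ with $0\preceq Q\preceq\Sigma$, uniformly in $t\in\mathbb R$,*

$$\mathbb P\Big(v^{G\prime}Qv^G\le t-\frac{CS}L\Big)-o(1)\le\mathbb P(\hat v'Q\hat v\le t)\le\mathbb P\Big(v^{G\prime}Qv^G\le t+\frac{CS}L\Big)+o(1).\tag{7}$$

**Proof.** See Appendix C.

With $Q=\Sigma$, the theorem describes the prediction error both in and out of sample. The remainder $S/L$ is negligible against the usual order $S\log(K/S)$. It is smaller by a power of $N/S$ when $L$ is chosen as a small power of $N/S$.

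Condition (5) involves only the Gaussian vector, and it does not force the penalty to exceed the largest score. For example, take the LASSO with $\Sigma=I$, $\Gamma=\sigma^2I$ and $\sigma$ fixed. By Markov's inequality, (5) holds with $\tau=0$ whenever $K\,\mathrm E(|G_1|-(1-1/L)a_1)_+^2=o(L^2S)$. The error is then that of Gaussian soft thresholding, whatever the dependence among the coordinates of $x_i$.

*Comparison with Sun (2025).* In our scaling, Sun's inequality is

$$\hat v'\hat\Sigma\hat v+2a_K\|\hat v\|_1\le16\,a_K^2S/\phi_0^2+2\lambda_2(K-1)\|b^0\|_1,\tag{8}$$

where $a_K=\kappa\sqrt{\log K}$, $a_1/a_K\to1$, and $\phi_0$ is the compatibility constant on the cone $\|v_{s_0^c}\|_1\le3\|v_{s_0}\|_1$. Adopt Sun's assumptions, with $\phi_0$ bounded away from zero and $S\log^{240}(NK)=o(N)$. The sample and population versions of $\phi_0^2$ differ by $O_P(S\sqrt{\log K/N})=o_P(1)$, so we may use the latter.

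Assumption 3 then holds with $\tau=1/2$ and $B=a_1\sqrt S/\phi_0$. For large $\kappa$ we have $\|G\|_\infty\le a_K/6$ with probability tending to one, which gives (5) with $\eta=1/4$ and $R=B/6$. Since $a_K\|v\|_1\le\frac32\Omega_1(v)+B\|v\|_\Sigma$, inequality (6) implies (8) with 9 in place of 16 and without the last term.

The next theorem permits much smaller weights.

**Theorem 2.2** (*Explicit tuning*). *Suppose that Assumptions 1–3 hold, $a_1\le L$, $\bar a\ge1/L$ and $\Gamma\preceq\bar\sigma^2\Sigma$. Write $\Gamma=\Gamma_0+\Gamma_1$ with both terms positive semidefinite, $\operatorname{rank}\Gamma_0\le r$ and $\max_j(\Gamma_1)_{jj}\le\sigma_1^2$, where $\sigma_1>0$. Suppose that, for some $\eta\in[1/L,1/16]$,*

$$(1-\tau-\eta)\sum_{j=S+1}^ka_j\ \ge\ (1+\eta)\,\sigma_1\sum_{j=S+1}^k\sqrt{2\log\frac K{\eta j}},\qquad S<k\le K.\tag{9}$$

*Let $t_N\to\infty$ be such that $R:=\bar\sigma(3\sqrt{S+r}+2t_N)\le L\sqrt S$. Then (5) holds, and hence so do (6) and (7).*

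**Proof.** See Appendix D.

One may always take $\Gamma_0=0$. Heteroskedasticity and dependence between observations affect the threshold (9) only through $\Gamma$.

## 3. Application

Consider regressors driven by $r$ common factors, so that $\Sigma=\Sigma_0+\gamma I$ with $\Sigma_0\succeq0$ of rank $r$ and $\gamma>0$. Suppose that $\Gamma=\sigma^2\Sigma$ for a fixed $\sigma>0$. This holds, for example, for independent observations with $\mathrm E(\epsilon_i^2\mid x_i)=\sigma^2$.

**Corollary 3.1.** *In this setting, let Assumption 1 hold with neighborhood size $m$, and let $b^0$ have at most $S$ non-zero entries. Suppose that $K/S\to\infty$, $r=o(S\log(K/S))$ and*

$$S\max\{\log(NK),\,m,\,\gamma^{-1/2}\}^{240}=o(N).$$

*Fix $\eta\in(0,1/16]$, and use either*

*(i) the weights $a_j=(1+3\eta)\sigma\sqrt{2\gamma\log(K/(\eta j))}$, which do not depend on $S$; or*

*(ii) any linear weights (2) with $a_1=(1+3\eta)\sigma\sqrt{2\gamma\log(K/S)}$.*

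*Then, with probability tending to one,*

$$(\hat b-b^0)'\hat\Sigma(\hat b-b^0)\le\big((1+3\eta)^2+o(1)\big)\frac{2\sigma^2S\log(K/S)}N,\tag{10}$$

*and the same holds with $\Sigma$ in place of $\hat\Sigma$.*

**Proof.** See Appendix D.

No estimator can improve the constant 2 over this class. The class contains the Gaussian model with $\Sigma=I$, in which $2\sigma^2S\log(K/S)/N$ is an asymptotic minimax lower bound, in probability, for $\|\hat b-b^0\|_2^2$ (Su and Candès, 2016). In case (ii) only $\lambda_1+\lambda_2(K-1)$ matters, and $\lambda_1=0$ is allowed.

For unit-variance regressors with common correlation $\rho$, we have $r=1$, $\gamma=1-\rho$ and $\phi_0^2\le2(1-\rho)$. The prediction bound from (8) is then at least of order $S\log K/(N(1-\rho))$, whereas (10) does not depend on $\rho$. That correlation permits smaller penalties was shown for the LASSO by Dalalyan et al. (2017).

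## 4. Conclusion

Under the stated sparsity, compatibility and tuning conditions, the distribution of the data affects the prediction error of OWL only through $\Sigma$ and $\Gamma$, up to a small remainder. This removes the i.i.d. and sub-Gaussian noise assumptions of Sun (2025) and yields the optimal constant in factor designs. Three questions remain: how far the exponent in the growth condition can be lowered, whether data-dependent weights can be treated, and whether the $\ell_1$ error, which we only bound, also has an exact description.

## Appendix A. The geometry of the OWL penalty

We use three elementary facts.

First, $\Omega$ is a maximum over assignments of weights to coordinates, so $\Omega\ge\Omega_0+\Omega_1$ (compare Stucky and van de Geer, 2017). The triangle inequality and Chebyshev's sum inequality then give

$$P(v)\ge\Omega_1(v)-\Omega_0(v)-2\Delta,\qquad\Omega_0(v)+\Omega_1(v)\ge\bar a\|v\|_1.\tag{A.1}$$

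Second, sorting magnitudes is a contraction in both $\ell_1$ and $\ell_\infty$.

Third,

$$\sum_{j\le k}|b|_{[j]}=\min_{t\in\mathbb R}\Big\{kt+\sum_j(|b_j|-t)_+\Big\}.\tag{A.2}$$

The minimum is attained at $t=|b|_{[k]}$, and the expression in braces is $K$-Lipschitz in $t$. After its weights are rounded, an OWL penalty is therefore a minimum of separable functions indexed by a few thresholds.

Some structure of this kind is needed, because Gaussian approximation fails for general convex functions that are Lipschitz in $\ell_\infty$. To see this, let the $x_i$ be independent uniform rows of a Hadamard matrix, and let the $\epsilon_i$ be independent random signs, so that $\Gamma=I$. Put $f(z)=\max_uz'\operatorname{sign}(u)/K$, where $u$ ranges over the at most $(2K)^N$ values of $Z$. Then $\mathrm Ef(Z)\ge1/\sqrt2$ by Khintchine's inequality. However, $\mathrm Ef(G)\le\sqrt{2N\log(2K)/K}$, which vanishes when $K\ge N^2$.

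## Appendix B. Notation and assumptions

All quantities other than $c_1,c_2,c_3$ may depend on $N$. The letter $C$ denotes constants depending only on $c_1,c_2,c_3$. In the proofs, $N$ is large, $\ell=\log(NK)$, $\|v\|=\|v\|_\Sigma$ and $\|v\|_N^2=v'\hat\Sigma v$.

**Assumption 1** (*Random variables*). For all $i,j$ and $t>0$,

$$\mathrm E(\epsilon_ix_i)=0,\qquad\mathbb P(|x_{ij}|>t)\le c_1e^{-c_2t^2},\qquad\mathrm E\epsilon_i^4\le c_3.$$

There is a graph on $\{1,\dots,N\}$ such that two disjoint collections of observations $(x_i,\epsilon_i)$ are independent whenever no edge joins them. The neighborhood $\mathcal N_i$ of each $i$, including $i$ itself, has at most $m$ elements.

**Assumption 2** (*Sparsity*). We have $1\le S<K$. For some $L\ge\max\{\log(NK),m\}$, we have $SL^{240}=o(N)$ and $\Delta\le L^2S$.

**Assumption 3** (*Compatibility*). For some $\tau\in[0,1)$ and $B\le L\sqrt S$,

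$$\Omega_0(v)-\tau\Omega_1(v)\le B\|v\|_\Sigma\qquad\text{for all }v.$$

Independence corresponds to $m=1$. Assumption 1 also covers clustered observations and fixed designs with bounded entries. Assumption 3 is the OWL version of the compatibility condition in Dalalyan et al. (2017) and Bellec (2018). If $\Sigma\succeq\gamma I$, its inequality holds with $\tau=0$ and $B^2=\sum_{j\le S}a_j^2/\gamma$.

## Appendix C. Proof of Theorem 2.1

Throughout this appendix,

$$\delta=L^{-13},\qquad\Lambda=L^9S,\qquad d=\delta\Lambda=S/L^4,\qquad M=L\Lambda=L^{14}d.$$

### C.1. Smoothing the optimal value

The following lemma is the main step.

**Lemma C.1.** *Let $\Pi(v)=\Omega_c((\beta+v)_J)-\Omega_c(\beta_J)$, where $\beta\in\mathbb R^K$, $J\subset\{1,\dots,K\}$, and $\Omega_c$ is an OWL penalty on $\mathbb R^J$ with weights at most $L$. Let $0\preceq\Theta\preceq2\Sigma$, and define*

$$V(z)=\sup_v\{z'v-\Pi(v)-\tfrac12v'\Theta v\}.$$

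*Let $V^\Lambda(z)$ be the same supremum restricted to $\|v\|_1\le\Lambda$. There is a smooth function $f$ with*

$$\min\{V^\Lambda,M\}-4d\le f\le V+2d\tag{C.1}$$

*whose directional derivatives satisfy, everywhere and for all $\|e\|_\infty\le1$,*

$$|\partial_ef|\le CL^{38}d,\qquad|\partial_e^2f|\le CL^{76}d,\qquad|\partial_e^3f|\le CL^{114}\sqrt S\,d.\tag{C.2}$$

**Proof.** *Step 1: reduction to separable penalties.* Round the weights down to multiples of $\delta$, obtaining weights $\tilde c$ and a function $\tilde\Pi$. Since sorting is an $\ell_1$ contraction,

$$|\Pi(v)-\tilde\Pi(v)|\le\delta\|v\|_1,\tag{C.3}$$

however large $\beta$ is. We can write $\Omega_{\tilde c}(b)=\delta\sum_{l=1}^q\sum_{j\le k_l}|b|_{[j]}$, where $q\le L/\delta$ and $k_l=\#\{j:\tilde c_j\ge l\delta\}\ge1$. For $t\in\mathbb R^q$, let

$$\Pi_t(v)=\delta\sum_{l=1}^q\Big\{k_lt_l+\sum_{j\in J}(|\beta_j+v_j|-t_l)_+\Big\}-\Omega_{\tilde c}(\beta_J).$$

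By (A.2), $\Pi_t\ge\tilde\Pi$. Both functions are $L$-Lipschitz in $\ell_1$.

Let $t_l$ range over the grid of mesh $\delta/(LK)$ and radius $\Lambda$ centered at $|\beta_J|_{[k_l]}$. If $\|v\|_1\le\Lambda$, each optimal threshold in (A.2) lies within $\Lambda$ of its center. Hence some grid point $t$ satisfies

$$\Pi_t(v)\le\tilde\Pi(v)+\delta.\tag{C.4}$$

For this point, $\Pi_t(0)\le2L\Lambda+\delta\le3M$. Let $\mathcal T$ be the set of grid points with $\Pi_t(0)\le3M$. Each coordinate takes at most $(NK)^2$ values, so $\log|\mathcal T|\le2Lq\le2L^{15}$.

*Step 2: smoothing each coordinate.* Fix $t\in\mathcal T$. Write $\Pi_t(v)=\Pi_t(0)+\sum_jp_j(v_j)$, with $p_j$ convex and $p_j(0)=0$. For $k=1,2$, define

$$g_{j,k}(y)=\max_{|u|\le\Lambda}\{yu-p_j(u)-k\delta|u|\}.$$

These functions are convex, Lipschitz and non-negative. Let $\zeta$ be standard logistic, put $\theta=L^{14}$, and set $h_j(y)=\mathrm E\,g_{j,2}(y+\zeta/\theta)$. The logistic density $\pi$ satisfies $|\pi'|\le\pi$ and $|\pi''|\le\pi$. Since $g_{j,2}\ge0$ and its second derivative is a non-negative measure,

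$$|h_j'|\le\theta h_j,\qquad0\le h_j''\le\theta^2h_j,\qquad|h_j'''|\le\theta h_j''.\tag{C.5}$$

Next, $g_{j,2}(y+s)\le g_{j,1}(y)+\Lambda(|s|-\delta)_+$, and $\mathrm E(|\zeta|/\theta-\delta)_+\le2e^{-L}/\theta\le\delta/K$. Together with Jensen's inequality, this gives

$$g_{j,2}\le h_j\le g_{j,1}+d/K.\tag{C.6}$$

Let $H(y)=\sum_jh_j(y_j)$, $A=\Theta^{1/2}$ and

$$F_t(z)=\min_\xi\{H(z-A\xi)+\tfrac12\|\xi\|_2^2\}.$$

If each $h_j$ is replaced by $g_{j,k}$, the minimax theorem shows that this minimum equals

$$\Pi_t(0)+\max_{\|v\|_\infty\le\Lambda}\{z'v-\Pi_t(v)-k\delta\|v\|_1-\tfrac12v'\Theta v\}.$$

Apply (C.6), (C.3) and (C.4), using $k=1$ for the upper bound and $k=2$ for the lower bound. We obtain

$$V^\Lambda-4d\le\max_{t\in\mathcal T}\{F_t-\Pi_t(0)\}\le V+d.\tag{C.7}$$

*Step 3: derivatives of $F_t$.* The minimizer solves $\xi=A\nabla H(y)$ with $y=z-A\xi$. It is smooth in $z$ by the implicit function theorem. Let dots denote derivatives in the direction $e$, so that $\dot y=e-A\dot\xi$ and $\dot\xi=A\nabla^2H(y)\dot y$. Then $\partial_eF_t=\nabla H(y)'e$, and

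$$\partial_e^2F_t=\sum_jh_j''(y_j)\dot y_j^2+\|\dot\xi\|_2^2=\min_w\Big\{\sum_jh_j''(y_j)(e-Aw)_j^2+\|w\|_2^2\Big\}.$$

The envelope theorem applied to the last expression gives $\partial_e^3F_t=\sum_jh_j'''(y_j)\dot y_j^3$.

Using (C.5), $H(y)\le F_t$ and the choice $w=0$, we get $|\partial_eF_t|\le\theta F_t$ and $0\le\partial_e^2F_t\le\theta^2F_t$. In particular, $\|\dot\xi\|_2\le\theta\sqrt{F_t}$. Row $j$ of $A$ has Euclidean norm $\Theta_{jj}^{1/2}\le C$, so $\|\dot y\|_\infty\le1+C\theta\sqrt{F_t}$. The last inequality in (C.5) now yields

$$|\partial_e^3F_t|\le\theta\|\dot y\|_\infty\,\partial_e^2F_t\le\theta^3F_t\big(1+C\theta\sqrt{F_t}\big).$$

No eigenvalue of $\Theta$ enters these bounds.

*Step 4: truncation and soft maximum.* Choose a smooth non-decreasing $\psi$ with $\psi(x)\le x$, equal to $x$ for $x\le4M$, constant for $x\ge5M$, and satisfying $|\psi^{(k)}|\le CM^{1-k}$ for $k=1,2,3$. By Step 3, the first three directional derivatives of $\psi(F_t)$ are bounded everywhere by

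$$A_1=C\theta M=CL^{28}d,\quad A_2=C\theta^2M=CL^{42}d,\quad A_3=C\theta^4M^{3/2}=CL^{75}\sqrt S\,d.$$

With $\nu=2L^{15}/d$, define

$$f=\nu^{-1}\log\sum_{t\in\mathcal T}\exp\{\nu[\psi(F_t)-\Pi_t(0)]\}.$$

This exceeds the largest bracketed term by an amount between $0$ and $d$. Moreover, $\psi(F_t)-\Pi_t(0)\ge\min\{F_t-\Pi_t(0),M\}$. Thus (C.7) implies (C.1).

Differentiation bounds the first three derivatives of $f$ by $A_1$, $A_2+\nu A_1^2$ and $C(A_3+\nu A_1A_2+\nu^2A_1^3)$. This proves (C.2). □

### C.2. Replacing the score

We use Slepian–Stein interpolation, as Chernozhukov et al. (2013) do for the soft maximum of the coordinates.

**Lemma C.2.** *Let $f$ satisfy (C.2). Uniformly in $t$,*

$$\mathbb P(f(Z)\le t)\le\mathbb P(f(G)\le t+d)+o(1),$$

*and the same holds with $Z$ and $G$ exchanged.*

**Proof.** Let $\varphi=\chi((f-t)/d)$, where $\chi$ is smooth and decreases from 1 on $(-\infty,0]$ to 0 on $[1,\infty)$. By (C.2) and polarization, the third derivative of $\varphi$ has norm at most $D=CL^{114}\sqrt S$ as a trilinear form on $\ell_\infty$.

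Put $\xi_i=\epsilon_ix_i/\sqrt N$. Hölder's inequality and Assumption 1 give $\mu_3:=\max_i\mathrm E\|\xi_i\|_\infty^3\le C(\ell/N)^{3/2}$. Take $G$ independent of the data, and let $W_s=\sqrt sZ+\sqrt{1-s}\,G$. Gaussian integration by parts gives

$$2\frac{\mathrm d}{\mathrm ds}\mathrm E\varphi(W_s)=\frac1{\sqrt s}\sum_i\mathrm E\,\xi_i'\nabla\varphi(W_s)-\sum_i\sum_{k\in\mathcal N_i}\operatorname{tr}\big(\mathrm E[\xi_k\xi_i']\,\mathrm E\nabla^2\varphi(W_s)\big).$$

Let $U_i$ and $U_{ik}$ be the sums of $\xi_l$ over $\mathcal N_i$ and over $\mathcal N_i\cup\mathcal N_k$. The vector $\xi_i$ is centered and independent of $W_s-\sqrt sU_i$. Therefore

$$\frac1{\sqrt s}\mathrm E\,\xi_i'\nabla\varphi(W_s)=\sum_{k\in\mathcal N_i}\int_0^1\mathrm E\,\xi_i'\nabla^2\varphi(W_s-u\sqrt sU_i)\xi_k\,\mathrm du.$$

Move the argument of the Hessian to $W_s-\sqrt sU_{ik}$. This vector is independent of $(\xi_i,\xi_k)$, so the expectation factorizes. Then move the argument of the expected Hessian to $W_s$. By Hölder's inequality, each move costs at most $2Dm\mu_3$. There are at most $Nm$ pairs $(i,k)$, so

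$$|\mathrm E\varphi(Z)-\mathrm E\varphi(G)|\le2DNm^2\mu_3\le CL^{118}\sqrt{S/N}=o(1).$$

Both claims follow from $\mathbf 1\{f\le t\}\le\varphi\le\mathbf 1\{f\le t+d\}$. □

### C.3. Replacing the Gram matrix

The next lemma uses Maurey's sampling argument at several scales, in the spirit of Haviv and Regev (2016), together with the coloring argument of Janson (2004).

**Lemma C.3.** *With probability tending to one, for all $v$,*

$$\big|\|v\|_N^2-\|v\|^2\big|\le CL^{-6}\|v\|^2+CL^{23}\|v\|_1^2/N.$$

**Proof.** Put $\alpha=L^{-6}$. Choose $\varrho=C\sqrt\ell$ so that $\mathrm E[(1+\|x_i\|_\infty^2)\mathbf 1\{\|x_i\|_\infty>\varrho\}]\le N^{-2}$ for every $i$. With probability at least $1-1/N$, all $x_i$ lie in the cube $\{\|x\|_\infty\le\varrho\}$. Let $\hat\mu$ be their empirical measure restricted to this cube, and let $\mu=\mathrm E\hat\mu$.

The graph can be colored with $m$ colors, and observations of one color are independent. For any set $E$ and any real $u$, Hölder's inequality gives $\mathrm Ee^{uN\hat\mu(E)}\le\exp\{(e^{mu}-1)N\mu(E)/m\}$. Taking $u=\pm\alpha/m$, we find that, with probability at least $1-2e^{-w}$,

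$$|\hat\mu(E)-\mu(E)|\le\alpha\mu(E)+mw/(\alpha N).\tag{C.8}$$

Let $t$ range over a geometric grid with ratio $1+\alpha$ covering $[N^{-1/2},\varrho]$. It has at most $N$ points. Put $n_t=\lceil2\varrho^2\log(2N)/(\alpha t)^2\rceil$. Apply (C.8), with $w=n_t\log(2K)+2\log N$, to all sets $\{x:|x'\tilde v|>(1\pm\alpha)t\}$ in which $\tilde v$ is an average of $n_t$ signed coordinate vectors. These inequalities hold simultaneously with probability at least $1-4/N$.

Now let $\|v\|_1=1$, and draw $\tilde v$ as an average of $n_t$ independent signed coordinate vectors with mean $v$. For each $x$ in the cube, Hoeffding's inequality gives $\mathbb P(|x'(\tilde v-v)|>\alpha t)\le1/N$. Average (C.8) over $\tilde v$ and use monotonicity between grid points. For all $t\in[N^{-1/2},\varrho]$, this gives

$$(1-\alpha)\mu\big(|x'v|>(1+C\alpha)t\big)-e_t\le\hat\mu(|x'v|>t)\le(1+\alpha)\mu\big(|x'v|>(1-C\alpha)t\big)+e_t,$$

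where $e_t=Cm\ell^3/(\alpha^3t^2N)$.

Integrate against $2t\,\mathrm dt$. The range $t<N^{-1/2}$ and the exterior of the cube contribute $O(1/N)$. The integral of $2te_t$ is at most $Cm\ell^4/(\alpha^3N)\le CL^{23}/N$. The claim follows by homogeneity. □

### C.4. Completing the proof

*Step 1: transferring (5) to the score.* Apply Lemma C.1 with $\Pi=(1-\tau-\eta)\Omega_1$ and $\Theta=\Sigma$. By (5), $V(G)\le R^2/2$ with probability tending to one. By (C.1) and Lemma C.2, $\min\{V^\Lambda(Z),M\}\le R^2/2+7d$ with probability tending to one. The right side is less than $M$. Hence $V^\Lambda(Z)\le R_1^2/2$, where

$$R_1=(R^2+14d)^{1/2}\le R+4\sqrt S/L^2.$$

For $v\ne0$, apply this bound at $uv$ with $u=\min\{R_1/\|v\|,\Lambda/\|v\|_1\}$, and divide by $u$. We get

$$Z'v-(1-\tau-\eta)\Omega_1(v)\le\frac{u\|v\|^2}2+\frac{R_1^2}{2u}\le R_1\|v\|+L^{-7}\|v\|_1.$$

From now on we work on the event where this inequality, the event in (5) and Lemma C.3 all hold. Its probability tends to one. For $z\in\{Z,G\}$ and all $v$, (A.1) and Assumption 3 give

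$$z'v-P(v)\le(B+R_1)\|v\|-\eta\Omega_1(v)+L^{-7}\|v\|_1+2\Delta.\tag{C.9}$$

They also give $\|v\|_1\le L(2\Omega_1(v)+B\|v\|)$. Since $\eta\ge1/L$, it follows that

$$z'v-P(v)\le3L\sqrt S\,\|v\|-\frac{\|v\|_1}{3L^2}+2L^2S.\tag{C.10}$$

*Step 2: localization.* If $z'v-P(v)\ge0$, then (C.10) implies $\|v\|_1\le9L^3\sqrt S(\|v\|+L\sqrt S)$. For such $v$, Lemma C.3 and Assumption 2 yield

$$\big|\|v\|_N^2-\|v\|^2\big|\le CL^{-6}(\|v\|^2+L^2S).\tag{C.11}$$

For $s\in[0,1]$, let

$$V_s(z)=\sup_v\{z'v-P(v)-\tfrac12v'(\Sigma+sQ)v\}.$$

By (C.10), the supremum is attained at some $v_s(z)$, and $0\le V_s(z)\le CL^2S$. We take $v_0(G)=v^G$. Comparison with $v=0$ shows that $z'v_s-P(v_s)\ge\|v_s\|^2/2$. The optimality condition $Z-\hat\Sigma\hat v\in\partial P(\hat v)$ gives

$$\|\hat v\|_N^2\le Z'\hat v-P(\hat v).\tag{C.12}$$

Combining these facts with (C.10) and (C.11), we see that $\hat v$, $v_s(Z)$ and $v_s(G)$ all satisfy

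$$\|v\|\le CL\sqrt S,\qquad\|v\|_1\le CL^4S,\qquad\big|\|v\|_N^2-\|v\|^2\big|\le Cd.\tag{C.13}$$

*Step 3: part (a).* The first claim is contained in (C.13). By (C.9), (C.12) and (C.13),

$$\|\hat v\|_N^2+\eta\Omega_1(\hat v)\le(B+R)\|\hat v\|_N+2\Delta+CS/L.$$

Multiply by 2 and use $2(B+R)\|\hat v\|_N\le(B+R)^2+\|\hat v\|_N^2$. This gives (6).

*Step 4: part (b).* By the optimality condition at $v_0=v_0(z)$, every $v$ satisfies

$$z'v-P(v)-\tfrac12\|v\|^2\le V_0(z)-\tfrac12\|v-v_0\|^2.\tag{C.14}$$

Take $z=Z$ and $v=\hat v$. Since $\hat v$ maximizes (3), the last bound in (C.13), applied to $\hat v$ and to $v_0(Z)$, shows that the left side is at least $V_0(Z)-Cd$. Thus $\|\hat v-v_0(Z)\|\le C\sqrt S/L^2$, and so

$$|\hat v'Q\hat v-v_0(Z)'Qv_0(Z)|\le CS/L.\tag{C.15}$$

We next recover the quadratic form from two optimal values. Evaluating the objective of $V_s$ at $v_0$ gives a lower bound on $V_s$. Combining (C.14) with $v'Qv\ge v_0'Qv_0-2\|v_0\|\|v-v_0\|$ gives an upper bound. Together,

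$$0\le V_s(z)-V_0(z)+\tfrac s2\,v_0'Qv_0\le\tfrac12s^2\|v_0\|^2.$$

Take $s=L^{-3}$. Let $f_0$ and $f_s$ be the functions of Lemma C.1 for $\Pi=P$, with $\Theta=\Sigma$ and $\Theta=\Sigma+sQ$ respectively. At $z\in\{Z,G\}$, the maximizers have $\ell_1$ norm below $\Lambda$ and the values are below $M$. Hence (C.1) gives $|f_0-V_0|\le4d$ and $|f_s-V_s|\le4d$ at these points. As $d/s=S/L$,

$$\Big|v_0(z)'Qv_0(z)-\frac2s\big(f_0(z)-f_s(z)\big)\Big|\le\frac{CS}L,\qquad z\in\{Z,G\}.\tag{C.16}$$

The deterministic function $f_0-f_s$ satisfies (C.2). Applying Lemma C.2 to it in both directions, and using (C.15) and (C.16), proves (7). □

## Appendix D. Proofs of Theorem 2.2 and Corollary 3.1

We use two classical facts about a centered Gaussian vector $W$ with covariance $\Xi$.

- (Khatri, 1967; Šidák, 1967.) If $E$ is convex and symmetric, then $\mathbb P(W\in E,\ |W_j|\le u)\ge\mathbb P(W\in E)\,\mathbb P(|W_j|\le u)$.
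- (Gaussian isoperimetry; Borell, 1975.) If $\mathbb P(W\in E)\ge e^{-S}$, then, with probability at least $1-e^{-t^2/2}$, one can write $W=w+\Xi^{1/2}\xi$ with $w\in E$ and $\|\xi\|_2\le\sqrt{2S}+t$.

**Proof of Theorem 2.2.** Write $G=G^{(0)}+G^{(1)}$ with independent Gaussian terms of covariances $\Gamma_0$ and $\Gamma_1$. Put $W=G^{(1)}-\mathrm E(G^{(1)}\mid G^{(1)}_{s_0})$. Then $W_{s_0}=0$, and each coordinate of $W$ has variance at most $\sigma_1^2$.

The vectors $W$ and $G-W$ are independent, so both covariances are at most $\Gamma\preceq\bar\sigma^2\Sigma$. The covariance of $G-W$ has rank at most $S+r$. Hence, with probability at least $1-e^{-t_N^2/2}$,

$$(G-W)'v\le\bar\sigma(\sqrt{S+r}+t_N)\|v\|\qquad\text{for all }v.\tag{D.1}$$

Let $E$ be the set of vectors $w$ with $w_{s_0}=0$ and

$$\sum_{j\notin s_0}\exp\Big\{\frac{w_j^2}{2(1+\eta)^2\sigma_1^2}\Big\}\le\frac K{2\eta},\qquad\|w\|_\infty\le\sigma_1\sqrt{2\log\frac K{2\eta S}}.$$

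At $w=W$, each summand has expectation at most $(1-(1+\eta)^{-2})^{-1/2}\le\eta^{-1/2}$. The first constraint therefore holds with probability at least $1-2\sqrt\eta\ge1/2$, and it defines a symmetric convex set. Each coordinate violates the second constraint with probability at most $2\eta S/K$. Repeated use of the Khatri–Šidák inequality gives

$$\mathbb P(W\in E)\ge\tfrac12(1-2\eta S/K)^K\ge\tfrac12e^{-S/4}\ge e^{-S}.$$

Every $w\in E$ satisfies

$$|w|_{[j]}\le(1+\eta)\sigma_1\sqrt{2\log\frac K{\eta(S+j)}},\qquad1\le j\le K-S.$$

This follows from the first constraint when $j\ge S$, and from the second when $j<S$. By rearrangement, summation by parts and (9), $w'v\le(1-\tau-\eta)\Omega_1(v)$ for all $v$. Isoperimetry now shows that, with probability at least $1-e^{-t_N^2/2}$,

$$W'v\le(1-\tau-\eta)\Omega_1(v)+\bar\sigma(\sqrt{2S}+t_N)\|v\|\qquad\text{for all }v.$$

Adding (D.1) proves (5). □

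**Proof of Corollary 3.1.** Choose $s_0$ to contain the support of $b^0$, so that $\Delta=0$. In Theorem 2.2, take $\tau=0$, $\Gamma_0=\sigma^2\Sigma_0$, $\sigma_1^2=\gamma\sigma^2$, $\bar\sigma=\sigma$ and $t_N=\log^{1/4}(K/S)$. For both choices of weights,

$$B^2=\frac1\gamma\sum_{j\le S}a_j^2\le(1+3\eta)^2\,2\sigma^2S\log\frac{eK}{\eta S},\qquad R^2=o\big(S\log(K/S)\big).$$

All restrictions involving $L$ hold when $L$ is a large constant multiple of $\max\{\log(NK),m,\gamma^{-1/2}\}$. It remains to check (9).

In case (i), it holds term by term because $(1-\eta)(1+3\eta)\ge1+\eta$.

In case (ii), $a_j\ge a_1(1-j/K)$. For $k\le\eta K/2$, condition (9) eventually holds term by term, because

$$(1-\eta)(1-\eta/2)(1+3\eta)\ge1+\tfrac54\eta\qquad\text{and}\qquad\frac{\log(K/(\eta S))}{\log(K/S)}\to1.$$

For $k>\eta K/2$, the average of the square roots in (9) is at most $\sqrt{2\log(2e/\eta^2)}$. The average of the $a_j/\sigma_1$ is at least $a_{S+1}/(2\sigma_1)$, which tends to infinity. Thus (9) holds for large $N$, and (10) follows from Theorem 2.1(a). □

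## References

Bellec, P.C., 2018. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bellec, P.C., Kuchibhotla, A.K., 2019. First order expansion of convex regularized estimators. Adv. Neural Inf. Process. Syst. 32.

Bellec, P.C., Lecué, G., Tsybakov, A.B., 2018. Slope meets Lasso: improved oracle bounds and optimality. Ann. Statist. 46, 3603–3642.

Bogdan, M., van den Berg, E., Sabatti, C., Su, W., Candès, E.J., 2015. SLOPE: adaptive variable selection via convex optimization. Ann. Appl. Stat. 9, 1103–1140.

Bondell, H.D., Reich, B.J., 2008. Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. Biometrics 64, 115–123.

Borell, C., 1975. The Brunn–Minkowski inequality in Gauss space. Invent. Math. 30, 207–216.

Bu, Z., Klusowski, J.M., Rush, C., Su, W.J., 2021. Algorithmic analysis and statistical estimation of SLOPE via approximate message passing. IEEE Trans. Inform. Theory 67.

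Chernozhukov, V., Chetverikov, D., Kato, K., 2013. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. Ann. Statist. 41, 2786–2819.

Dalalyan, A.S., Hebiri, M., Lederer, J., 2017. On the prediction performance of the Lasso. Bernoulli 23, 552–581.

Feng, L., Zhang, C.-H., 2019. Sorted concave penalized regression. Ann. Statist. 47.

Figueiredo, M., Nowak, R., 2016. Ordered weighted L1 regularized regression with strongly correlated covariates: theoretical aspects. In: Proc. AISTATS, 930–938.

Han, Q., Shen, Y., 2023. Universality of regularized regression estimators in high dimensions. Ann. Statist. 51.

Haviv, I., Regev, O., 2016. The restricted isometry property of subsampled Fourier matrices. In: Proc. ACM-SIAM Symposium on Discrete Algorithms.

Hejný, I., Wallin, J., Bogdan, M., Kos, M., 2025. Unveiling low-dimensional patterns induced by convex non-differentiable regularizers. Ann. Inst. Statist. Math.

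Hu, H., Lu, Y.M., 2022. SLOPE for sparse linear regression: asymptotics and optimal regularization. IEEE Trans. Inform. Theory 68.

Janson, S., 2004. Large deviations for sums of partly dependent random variables. Random Structures Algorithms 24, 234–248.

Khatri, C.G., 1967. On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. Ann. Math. Statist. 38, 1853–1867.

Lecué, G., Shang, Z., 2026. Sharp convergence rate of the estimation error of LASSO via the Feature Space Decomposition method. arXiv:2610.30622.

Šidák, Z., 1967. Rectangular confidence regions for the means of multivariate normal distributions. J. Amer. Statist. Assoc. 62, 626–633.

Stucky, B., van de Geer, S., 2017. Sharp oracle inequalities for square root regularization. J. Mach. Learn. Res. 18.

Su, W., Candès, E., 2016. SLOPE is adaptive to unknown sparsity and asymptotically minimax. Ann. Statist. 44, 1038–1068.

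Sun, C., 2025. A correlation-robust shrinkage estimator: Oracle inequality and an application on out-of-sample factor selection. Econom. Lett., 112480.

Tibshirani, R., 1996. Regression shrinkage and selection via the lasso. J. R. Stat. Soc. Ser. B 58, 267–288.
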